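# The Limits of Optimism Without Regularization: Tight Regret Exponents in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazarsfeld, Piliouras, Sim and Skoulakis proved that Optimistic Fictitious Play has constant regret in 2×2 zero-sum games under every tiebreaking rule, and asked whether this holds in all zero-sum games. We determine the algorithm's worst-case regret exponent in every dimension. For $m\times n$ games it is exactly $1-1/(\min\{m,n\}-1)$, and for games of rank $r$ it is exactly $1-1/r$. The lower bound holds on the identity matrix, where constant regret had been conjectured. The matching upper bound holds for every game, initialization and tiebreaking rule. In $2\times n$ games with $n\ge3$ the worst-case regret is $\Theta(\log T)$, so the 2×2 theorem does not survive the addition of a single strategy. Finally, polynomial regret does not require adversarial ties. On the 8×8 identity matrix, lexicographical tiebreaking gives regret $\Theta(\sqrt T)$ from explicit initial scores, and this yields a 9×9 game with the same regret in which every best response is unique.

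## 1 Introduction

In Fictitious Play (FP), each player repeatedly best responds to the opponent's history (Brown, 1951). The algorithm has no regularizer and no stepsize, yet in zero-sum games the sum of the players' regrets is sublinear (Robinson, 1951). It can nevertheless be large. Daskalakis and Pan (2014) showed that on the $n\times n$ identity matrix, suitable tiebreaking gives regret $\Omega(T^{1-1/n})$.

For regularized algorithms, *optimism* removes the dependence on $T$ altogether: counting the most recent payoff vector twice gives constant regret when the stepsize is small enough (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Applying the same change to FP gives *Optimistic Fictitious Play* (OFP). Abernethy, Lai and Wibisono (2021) introduced this algorithm and informally conjectured that its regret is constant on diagonal matrices. Lazarsfeld et al. (2025) proved constant regret, under any tiebreaking rule, for 2×2 games with a unique interior equilibrium. Their experiments showed bounded regret on much larger games, including identity matrices, and they left the general case open.

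This leads to a quantitative question: *How much does optimism improve the worst-case regret of Fictitious Play when the players have more than two strategies?*

### 1.1 Our Contributions

We determine the exponent exactly. Our main result is a lower bound in the model of Lazarsfeld et al. (2025), which allows any initialization and any tiebreaking rule.

**Informal Theorem** (see Theorem 3.1). *For every $n\ge3$, OFP can have regret $\Omega(T^{1-1/(n-1)})$ on the $n\times n$ identity matrix.*

Thus OFP with $n$ strategies can be as slow as the Daskalakis–Pan trajectory of FP with $n-1$ strategies. We complement this by proving that the saving of one strategy is guaranteed in every game.

**Informal Theorem** (see Theorem 3.2). *If the rows or the columns of the payoff matrix lie in an affine space of dimension $d\ge1$, then OFP has regret $O(T^{1-1/d}\log T)$ under any tiebreaking rule.*

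The lower bound chooses ties adversarially. Our third result shows that growth also occurs under a fixed tiebreaking rule, and with no ties at all.

**Informal Theorem** (see Theorem 3.5). *From suitable initial scores, OFP with lexicographical tiebreaking has regret $\Theta(\sqrt T)$ on the 8×8 identity matrix. After one strictly dominated strategy is added for each player, the same happens from a pure initialization with unique best responses.*

Table 1 collects the worst-case rates.

| Class of games | FP | OFP |
|---|---|---|
| 2×2 | $\Omega(\sqrt T)$ | $O(1)$ † |
| $2\times n$, $n\ge3$ | $\Omega(\sqrt T)$ | $\Theta(\log T)$ ⋆ |
| $n\times n$ positive diagonal, $n\ge3$ | $\Omega(T^{1-1/n})$ | $\Theta(T^{1-1/(n-1)})$ ⋆ |
| $m\times n$, $k=\min\{m,n\}\ge3$ | $\Omega(T^{1-1/k})$ | $\widetilde\Theta(T^{1-1/(k-1)})$ ⋆ |
| rank $r\ge2$ | $\Omega(T^{1-1/(r+1)})$ | $\widetilde\Theta(T^{1-1/r})$ ⋆ |

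*Table 1. Worst-case regret over games, initializations and tiebreaking rules. Constants may depend on the game, and $\widetilde\Theta$ hides one factor of $\log T$ in the upper bound. The FP column follows from Daskalakis and Pan (2014). †: Lazarsfeld et al. (2025), for a unique interior equilibrium. ⋆: this paper.*

### 1.2 Other Related Work

**Rates for Fictitious Play.** Robinson's argument gives regret $O(T^{1-1/(m+n-2)})$ for FP (Shapiro, 1958). Abernethy, Lai and Wibisono (2021) obtained $O(\sqrt T)$ on positive diagonal matrices under lexicographical tiebreaking. Wang (2025) constructed a game in which FP has regret $\Theta(T^{2/3})$ without ties. Abernethy, Lazarsfeld and Wibisono (2026) extended this to $\Theta(T^{1-1/k})$ for every $k\ge2$, using $O(k^2)$ strategies. These results concern standard FP. Other best-response variants are studied by Cloud et al. (2023) and Markakis and Santorinaios (2026).

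**Limits of optimistic learning.** Tsuchiya (2025) proved regret lower bounds for Optimistic Hedge in zero-sum games in terms of the numbers of strategies. Dagan et al. (2026) showed that its regret can grow linearly in general-sum games when the stepsize is too large. Both works treat a regularized algorithm.

**Techniques we build on.** The recursion in Section 4, which equalizes scores, embeds a smaller game and pads its length, is due to Daskalakis and Pan (2014). We supply the starting runs, padding and base case that make it valid under optimistic predictions. The block argument in Section 5 refines that of Robinson (1951). Appendix D uses the sync and split phases of Abernethy, Lai and Wibisono (2021) and the setup strategy of Wang (2025).

## 2 Preliminaries

We write $\Delta_n$ for the probability simplex, $e_i$ for its vertices, $\mathbf 1$ for the all-ones vector, and $[P]\in\{0,1\}$ for the indicator of a statement $P$.

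### 2.1 Online Learning in Zero-Sum Games

Fix $A\in\mathbb R^{m\times n}$. In rounds $t=0,1,\dots$, Player 1 chooses $x_1^t\in\Delta_m$ and Player 2 chooses $x_2^t\in\Delta_n$. Player 1 maximizes $\langle x_1^t,Ax_2^t\rangle$ and Player 2 minimizes it. Define the *scores* and the *energy* by
$$
u^t=\sum_{s<t}Ax_2^s,\qquad v^t=\sum_{s<t}A^\top x_1^s,\qquad \Psi^t=\max_i u_i^t-\min_j v_j^t .
$$
As in Lazarsfeld et al. (2025), *regret* means the sum of the two players' regrets, so that $\mathrm{Reg}(T)=\Psi^{T+1}$. The average strategies over rounds $0,\dots,T$ have duality gap $\mathrm{Reg}(T)/(T+1)$.

### 2.2 Optimistic Fictitious Play

The initialization $(x_1^0,x_2^0)$ is arbitrary. In each round $t\ge1$, the players choose $x_1^t=e_{i_t}$ and $x_2^t=e_{j_t}$, where
$$
i_t\in\arg\max_i\,(u^t+Ax_2^{t-1})_i,\qquad j_t\in\arg\min_j\,(v^t+A^\top x_1^{t-1})_j. \tag{OFP}
$$
We call the two vectors in (OFP) the *predicted scores*.

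**Remark 2.1 (Tiebreaking rules).** A tiebreaking rule may select any optimizer, and its choice may depend on the round. The *lexicographical* rule always selects the smallest index.

Adding a constant to all entries of $A$ changes neither the play nor the regret. Replacing $A$ by $-A^\top$ exchanges the players. Duplicating rows or columns preserves every existing trajectory and its regret.

**Definition 2.2.** The *dimension* $d(A)$ is the smaller of the dimensions of the affine hull of the rows of $A$ and the affine hull of its columns.

Note that $d(A)\le\min\{m,n\}-1$ and $d(A)\le\operatorname{rank}A$.

## 3 Regret Bounds for Optimistic Fictitious Play

We begin with the lower bound.

**Theorem 3.1.** *Let $n\ge3$, $A=I_n$, $x_1^0=\mathbf 1/n$ and $x_2^0=e_1$. There is a tiebreaking rule and a constant $c_n>0$ such that $\mathrm{Reg}(T)\ge c_nT^{1-1/(n-1)}$ for all sufficiently large $T$.*

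The next theorem shows that this exponent cannot be increased.

**Theorem 3.2.** *For every $A$ there is a constant $K$ such that the following hold for every initialization, every tiebreaking rule and every $T\ge2$.*

*(a) If $d=d(A)\ge1$, then $\mathrm{Reg}(T)\le KT^{1-1/d}\log T$.*

*(b) If $A$ is an $n\times n$ diagonal matrix with positive diagonal entries and $n\ge2$, then $\mathrm{Reg}(T)\le KT^{1-1/(n-1)}$.*

*(c) If $A$ has the form $A_{ij}=c+r_is_j$, then $\mathrm{Reg}(T)\le K$.*

Part (c) includes the case $d(A)=0$. The logarithm in part (a) is necessary when $d=1$, as the following example shows (see Appendix C).

**Proposition 3.3.** *Let*
$$
A=\begin{pmatrix}1&-2\\-2&1\\0&0\end{pmatrix},
$$
*and suppose the first two coordinates of $x_1^0$ do not differ by an integer. Then $\mathrm{Reg}(T)\ge\frac12\lfloor\log_7T\rfloor$ under every tiebreaking rule.*

The *regret exponent* of a class of games is the infimum of all $\beta\ge0$ such that every OFP trajectory on every game in the class has regret $O(T^\beta)$.

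**Corollary 3.4.** *Let $m,n\ge2$ and $r\ge1$. The regret exponent of $m\times n$ games is $1-1/(\min\{m,n\}-1)$, and that of games of rank at most $r$ is $1-1/r$. Every OFP trajectory on every $m\times n$ game has bounded regret if and only if $m=n=2$.*

*Proof.* The upper bounds on the exponents follow from Theorem 3.2. For the lower bounds, apply Theorem 3.1 to $I_{\min\{m,n\}}$ with duplicated strategies, and to the rank-$r$ matrix $I_{r+1}-\mathbf 1\mathbf 1^\top/(r+1)$. Proposition 3.3 gives unbounded regret whenever $\max\{m,n\}\ge3$.

Now let $A$ be 2×2. If $A_{11}+A_{22}\ne A_{12}+A_{21}$, subtracting a constant from all entries makes the determinant zero, as in Bailey and Piliouras (2019). Then Theorem 3.2(c) applies. Otherwise $A_{ij}=f_i+g_j$, and both players use dominant strategies from round 1 onward. ∎

Our last result concerns fixed tiebreaking and is proved in Appendix D.

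**Theorem 3.5.** *(a) Label the strategies of $I_8$ by $0,\dots,7$. Run OFP with lexicographical tiebreaking, with both players choosing strategy $1$ in round $0$, and with the zero initial scores replaced by*
$$
u^0=(6,6,0,1,3,4,6,7),\qquad v^0=(1,0,1,2,3,4,5,6).
$$
*Then $\mathrm{Reg}(T)=\Theta(\sqrt T)$.*

*(b) There is a 9×9 game, obtained from $I_8$ by adding one strictly dominated strategy for each player, with the following property. From zero initial scores and a suitable pure initialization, every best response in (OFP) is unique and $\mathrm{Reg}(T)=\Theta(\sqrt T)$.*

### 3.1 Intuition and Overview of Proof Techniques

**When energy can grow.** The quantity $W^t=u^t_{i_t}-v^t_{j_t}$ is always within a constant of $\Psi^t$. In round $t$, both $u_{i_t}$ and $v_{j_t}$ increase by $A_{i_tj_t}$. Therefore
$$
W^{t+1}-W^t=\big(u^{t+1}_{i_{t+1}}-u^{t+1}_{i_t}\big)+\big(v^{t+1}_{j_t}-v^{t+1}_{j_{t+1}}\big). \tag{1}
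$$
If Player 2 repeats her strategy in round $t$, then Player 1 predicted $u^{t+1}$ correctly, and the first term is nonpositive. The second term behaves symmetrically. So $W$ can grow only when one player switches immediately after the other.

**Why one dimension is saved.** In a rank-one game, each player's choice is controlled by one scalar. Two nearby switches force both scalars to be near breakpoints, and this happens at only finitely many energy levels. The total gain is therefore bounded. This replaces the $\sqrt T$ growth of FP at the bottom of an induction on dimension.

**Why no more is saved.** The bounded gain of a two-strategy game need not be zero. A third strategy can restore that game to its initial position while retaining the energy it gained. At energy $E$, this takes $\Theta(E)$ rounds, which gives $\sqrt T$ regret. With $n$ strategies, each such cycle gains order $E^{1-1/(n-2)}$ from an embedded game with $n-1$ strategies. This gives $E\approx T^{1-1/(n-1)}$.

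## 4 Energy Growth on the Identity Matrix

This section proves Theorem 3.1.

### 4.1 Closed Runs

Subtract $1/n$ from every coordinate of $v$, which does not affect the play. After round 0 we then have $u=e_1$ and $v=0$, and the energy at any time is $\max u-\min v-1/n$.

A round $(i,j)$ adds one to $u_j$ and to $v_i$. After this update, the next round $(i',j')$ is *legal* if
$$
i'\in\arg\max(u+e_j),\qquad j'\in\arg\min(v+e_i). \tag{2}
$$
The round $(1,1)$ is allowed as round 1. An *$n$-run* is a finite sequence of legal rounds on $I_n$ that begins in this way. We write $(i,j)^p$ for $p$ repetitions of $(i,j)$. Throughout a run, $\sum_i u_i=\sum_j v_j+1$.

**Definition 4.1.** An $n$-run is *closed*, with *depth* $D$ and *height* $h\ge0$, if its last round has the form $(z,z)$ and its final scores satisfy
$$
v=D\mathbf 1,\qquad u_z=D+1+h,\qquad u_c<u_z\ \text{ for all }c\ne z .
$$

A closed run of depth $D$ has $nD$ rounds. The next two lemmas are verified in Appendix A.

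**Lemma 4.2 (Padding).** *Let $n\ge2$. If there is a closed $n$-run of depth $D$ and height $h$, then there is one of depth $D+2$ and height $h$.*

**Lemma 4.3 (Starting runs).** *The following closed runs exist:*

*(i) a 2-run of height 1 and depth $D$, for every $D\ge5$;*

*(ii) a 3-run of height 2 and depth 9;*

*(iii) an $n$-run of height 2 and depth 3, for every $n\ge4$.*

### 4.2 Accumulating Energy

The following lemma transfers the height of a smaller game to a larger one.

**Lemma 4.4 (Extension).** *Let $n\ge3$. Consider a closed $n$-run of depth $D$ and height $h$, and put $L=nh+1$. Suppose there is a closed $(n-1)$-run of depth $L$ and height $h'$. Then the $n$-run extends to a closed run of depth $D+L$ and height $h+h'$. The energy is at least $h$ throughout the extension.*

*Proof.* Let $(z,z)$ be the last round, let $M=u_z=D+1+h$, and let $C$ be the set of the other $n-1$ strategies.

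First play rounds $(z,c)$ with $c\in C$ until $u_c=M-1$ for every $c\in C$. Then play one more round $(z,c_1)$, for any $c_1\in C$. Since $\sum_i u_i=nD+1$ initially, the number of these rounds is
$$
\big(nM-(nD+1)\big)-(n-1)+1=nh+1=L.
$$
They are legal. Before each of them, all of Player 1's predicted scores in $C$ are at most $M$. All of Player 2's predicted scores in $C$ equal $D$, and that of $z$ is larger. The resulting scores are
$$
u_C=(M-1)\mathbf 1+e_{c_1},\qquad v_C=D\mathbf 1,\qquad u_z=M,\qquad v_z=D+L.
$$

Up to common shifts, the scores on $C$ are the initial scores of an $(n-1)$-run, with $c_1$ in the role of strategy 1. Play the given $(n-1)$-run on $C$. Each of its choices is optimal within $C$, so only $z$ needs to be checked.

For Player 1, the predicted score of $z$ stays at $M$, while that of $c_1$ is at least $M$. For Player 2, the predicted score of $z$ is at least $D+L$. Every $v_c$ with $c\in C$ stays at most $D+L$, and the prediction changes only one coordinate. Since $|C|\ge2$, some predicted score in $C$ is at most $D+L$. Hence the embedded run is legal.

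At its end, $v=(D+L)\mathbf 1$, and the last strategy has score
$$
(M-1)+(L+1+h')=(D+L)+1+(h+h').
$$
This exceeds all other scores, including $u_z=M$. So the extended run is closed, with the claimed depth and height.

During the first $L$ rounds, $\max u-\min v=h+1$. During the embedded run, the average of $u_c-v_c$ over $C$ is constantly $h+1/(n-1)$, and this is a lower bound on $\max u-\min v$. In both cases the energy is at least $h$. ∎

We now iterate the lemma. In the rest of this section, $c$ and $K$ denote positive constants that depend only on $n$ and may change from line to line.

**Proposition 4.5.** *For every $n\ge3$ there are closed $n$-runs with depths $D_r$ and heights $h_r$, for $r=0,1,\dots$, each obtained from the previous one by Lemma 4.4, such that:*

*(i) $D_0\le9$ and $h_r\ge2$; moreover, if $4\mid r$, then $D_r$ is odd and $h_r$ is even;*

*(ii) $h_r\ge c\,D_{r+4}^{\,1-1/(n-1)}$.*

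*Consequently,*

*(iii) for every odd $D\ge9$, there is a closed $n$-run of depth $D$ whose height is even and at least $\max\{2,cD^{1-1/(n-1)}\}$.*

*Proof.* To deduce (iii) from (i) and (ii), choose $r$ divisible by 4 with $D_r\le D<D_{r+4}$, and apply Lemma 4.2 repeatedly.

We prove (i) and (ii) by induction on $n$. Start from the run in Lemma 4.3(ii) or (iii), so that $h_0=2$. Each extension gives
$$
D_{r+1}=D_r+nh_r+1,\qquad h_{r+1}=h_r+h_r', \tag{3}
$$
where $h_r'$ is the height of the embedded run.

For $n=3$, the required depth $3h_r+1$ is at least 7, and Lemma 4.3(i) supplies $h_r'=1$. Thus $h_r=r+2$ and $D_r=9+7r+3r(r-1)/2$, which proves (i).

For $n\ge4$, suppose $h_r\ge2$ is even. Then $nh_r+1$ is odd and at least 9. Statement (iii) for $n-1$ supplies an even $h_r'\ge2$. So all heights are even and all increments of $D_r$ are odd. Since $D_0=3$, this proves (i).

In both cases,
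$$
c\,h_r^{1-1/(n-2)}\le h_r'\le Kh_r. \tag{4}
$$
The upper bound holds because the height of a closed run is at most its number of rounds. By (3) and (4),
$$
D_{r+1}-D_r\le Kh_r^{1/(n-2)}(h_{r+1}-h_r).
$$
The heights increase, so summing gives $D_r\le Kh_r^{(n-1)/(n-2)}$. Finally, (4) gives $h_{r+4}\le Kh_r$, and (ii) follows. ∎

**Proof of Theorem 3.1.** The runs in Proposition 4.5 are prefixes of a single infinite legal sequence, which defines the tiebreaking rule. For $T\ge nD_0$, choose $r$ with $nD_r\le T<nD_{r+1}$. Lemma 4.4 and Proposition 4.5(ii) give
$$
\mathrm{Reg}(T)\ge h_r\ge c\,(T/n)^{1-1/(n-1)}. \qquad ∎
$$

## 5 Matching Bounds on Energy Growth

This section proves parts (a) and (c) of Theorem 3.2. The three lemmas below, and part (b), are proved in Appendix B.

Rescale so that $|A_{ij}|\le1$. From now on, $K$ denotes a constant that depends only on $A$ and may change from line to line. We write $\lg\ell=\log_2(2\ell)$.

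Each score changes by at most 1 per round, and each predicted score is within 1 of the true score. Thus, if row $i$ or column $j$ is played in a round $s\ge1$, then for every $t$ we have, respectively,
$$
\max u^t-u_i^t\le2+2|t-s|,\qquad v_j^t-\min v^t\le2+2|t-s|. \tag{5}
$$
In particular, $\Psi^t-4\le W^t\le\Psi^t$ for $t\ge1$.

### 5.1 Intervals and Equalizing Strategies

For an interval of rounds $I=[a,b)$ with $a\ge1$, let $R(I)$ and $C(I)$ be the sets of rows and columns played in $I$. The *gain* of $I$ is $\Psi^b-\Psi^a$. Its *dimension* is the dimension of the affine hull of the rows of $A$ indexed by $R(I)$.

A row set $R$ *equalizes* a column set $C$ if there is a probability vector $x$ supported in $R$ such that $(A^\top x)_j$ is the same for all $j\in C$. Symmetrically, $C$ equalizes $R$ if there is a probability vector $y$ supported in $C$ such that $(Ay)_i$ is the same for all $i\in R$.

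The first lemma is the only one that needs more about optimism than (5).

**Lemma 5.1 (Rank one).** *Suppose $R(I)\subseteq R$, $C(I)\subseteq C$, and $A_{ij}=c+r_is_j$ on $R\times C$. Then $I$ has gain at most $K$.*

The second lemma splits an interval into a few pieces that admit equalizing strategies.

**Lemma 5.2 (Decomposition).** *Every interval $I$ of length $\ell$ can be partitioned into at most $K\lg\ell$ intervals $J$ such that $R(I)$ equalizes each $C(J)$, and*
$$
\sum_J|J|^\beta\le K\ell^\beta\qquad\text{for all }\beta\in[1/2,1].
$$
*There is also a partition with the same bounds in which $C(I)$ equalizes each $R(J)$.*

The third lemma bounds all the gain accumulated up to the end of a suitable block in terms of that block's length.

**Lemma 5.3 (Full blocks).** *Suppose $R\supseteq R(J)$ equalizes $C(J)$. Call a subinterval $B\subseteq J$ full if the rows in $R(B)$ have the same affine hull as those in $R$, and $C(B)$ equalizes $R$. If $B$ is full, then the gain from the start of $J$ to the end of $B$ is at most $K|B|$.*

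### 5.2 Induction on the Dimension

**Proposition 5.4.** *For $d\ge1$, every interval of length $\ell$ and dimension at most $d$ has gain at most $K\ell^{1-1/d}\lg\ell$.*

*Proof.* Let $I$ be such an interval, put $R=R(I)$, and take the first partition in Lemma 5.2.

Suppose $d=1$. For a piece $J$, let $x$ be supported in $R$ and equalize $C(J)$. The rows in $R$ lie on a line through $x^\top A$, so they have the form $x^\top A+r_is^\top$. Hence $A_{ij}=c+r_is_j$ on $R\times C(J)$. By Lemma 5.1, each of the at most $K\lg\ell$ pieces has gain at most $K$.

Now let $d\ge2$. By induction we may assume that $I$ has dimension exactly $d$. Fix a piece $J$ of length $p$. Cut it into consecutive blocks of length $\tau$, with the last possibly shorter. By Lemma 5.3, the gain through the last full block, if there is one, is at most $K\tau$.

Consider a block $B$ that is not full. If its dimension is less than $d$, the induction hypothesis applies directly. Otherwise $C(B)$ does not equalize $R$. In that case, apply the second partition of Lemma 5.2 to $B$. Every resulting piece has dimension less than $d$, because a strategy that equalizes some rows also equalizes every row in their affine hull. In either case, induction shows that the gain of $B$ is at most
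$$
K(\lg p)^2\quad\text{if }d=2,\qquad\qquad K\tau^{1-1/(d-1)}\lg p\quad\text{if }d\ge3 .
$$

There are at most $p/\tau+1$ blocks. Choose $\tau=\lceil\sqrt p\,\lg p\rceil$ if $d=2$, and $\tau=\lceil p^{1-1/d}\rceil$ if $d\ge3$. In both cases $J$ has gain at most $Kp^{1-1/d}\lg p$. Summing over the pieces, using Lemma 5.2 with $\beta=1-1/d$, completes the induction. ∎

**Proof of Theorem 3.2(a) and (c).** Since $\Psi^1\le2$, it suffices to bound the gain of $[1,T+1)$. Part (c) is then Lemma 5.1. For part (a), exchange the players if necessary so that the rows of $A$ have affine dimension $d(A)$, and apply Proposition 5.4. ∎

## 6 Discussion and Conclusion

The constant regret of OFP in 2×2 games is the first case of a general law: games of dimension $d$ have regret exponent $1-1/d$. Optimism therefore improves strictly on the worst case of FP at every size with at least two strategies per player. However, its exponent still tends to 1 as the games grow, even for identity matrices.

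**Limitations.** The constants in Theorem 3.2 depend on the game. For general games with $d\ge2$, a factor of $\log T$ separates our upper and lower bounds. Theorem 3.1 uses adversarial tiebreaking, and without ties we prove only the exponent $1/2$.

For the diagonal conjecture of Abernethy, Lai and Wibisono (2021), our results rule out constant regret under arbitrary tiebreaking, and under lexicographical tiebreaking from arbitrary initial scores. We do not settle the version that requires all three of a diagonal matrix, lexicographical tiebreaking and zero initial scores.

## Appendix A. Proofs for the Identity Matrix Lower Bound

### A.1 Proof of Lemma 4.2

Consider the sequence
$$
(1,1)(1,2)\,(2,2)(2,3)\cdots(n,n)(n,1).
$$
Just before $(c,c)$, strategies below $c$ have both scores equal to 2. Strategy $c$ has $u_c=1$ and $v_c=0$, and all later strategies have both scores equal to 0. The previous column was $c$, so its predicted score for Player 1 is 2. Hence $(c,c)$ is legal.

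After that round, Player 1 must play $c$ again. If $c<n$, Player 2 may play $c+1$, whose score is 0. If $c=n$, all her predicted scores equal 2, so she may play 1.

The sequence ends at $u=2\cdot\mathbf 1+e_1$ and $v=2\cdot\mathbf 1$. Since $n\ge2$, the round $(1,1)$ is legal next. The given closed run can therefore follow, with all its scores increased by 2. ∎

### A.2 Proof of Lemma 4.3

Each table starts from $u=e_1$, $v=0$ and lists the scores after the indicated rounds. Every round satisfies (2). In a repeated block it suffices to check the first, second and last rounds, since the predicted scores change linearly from the second round onward.

**(i) Two strategies.**

| Rounds | $u$ | $v$ |
|---|---|---|
| $(1,1)$ | $(2,0)$ | $(1,0)$ |
| $(1,2)^2$ | $(2,2)$ | $(3,0)$ |
| $(2,2)^3$ | $(2,5)$ | $(3,3)$ |
| $(2,1)^3$ | $(5,5)$ | $(3,6)$ |
| $(1,1)^3$ | $(8,5)$ | $(6,6)$ |

The third and fifth lines end closed runs of height 1 and depths 3 and 6. Padding gives every depth $D\ge5$.

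**(ii) Three strategies.**

| Rounds | $u$ | $v$ |
|---|---|---|
| $(1,1)$ | $(2,0,0)$ | $(1,0,0)$ |
| $(1,3)$ | $(2,0,1)$ | $(2,0,0)$ |
| $(1,2)^2$ | $(2,2,1)$ | $(4,0,0)$ |
| $(2,2)$ | $(2,3,1)$ | $(4,1,0)$ |
| $(2,3)^2$ | $(2,3,3)$ | $(4,3,0)$ |
| $(3,3)^3$ | $(2,3,6)$ | $(4,3,3)$ |
| $(3,2)^3$ | $(2,6,6)$ | $(4,3,6)$ |
| $(2,2)$ | $(2,7,6)$ | $(4,4,6)$ |
| $(2,1)^5$ | $(7,7,6)$ | $(4,9,6)$ |
| $(1,1)^2$ | $(9,7,6)$ | $(6,9,6)$ |
| $(1,3)^3$ | $(9,7,9)$ | $(9,9,6)$ |
| $(3,3)^3$ | $(9,7,12)$ | $(9,9,9)$ |

This run is closed, with depth 9 and height 2.

**(iii) At least four strategies.** Begin as follows, where all coordinates after the fourth remain zero.

| Rounds | $u$ | $v$ |
|---|---|---|
| $(1,1)$ | $(2,0,0,0)$ | $(1,0,0,0)$ |
| $(1,2)^2$ | $(2,2,0,0)$ | $(3,0,0,0)$ |
| $(2,4)$ | $(2,2,0,1)$ | $(3,1,0,0)$ |
| $(2,3)^2$ | $(2,2,2,1)$ | $(3,3,0,0)$ |
| $(3,3)$ | $(2,2,3,1)$ | $(3,3,1,0)$ |
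| $(3,4)^2$ | $(2,2,3,3)$ | $(3,3,3,0)$ |

Next play $(c,c+1)^3$ for $c=4,\dots,n-1$. Before each of these rounds, $u_c=3$, all other predicted scores of Player 1 are at most 3, and Player 2's predicted score for $c+1$ is 0.

Finish with $(n,n)^3$. Player 2's predicted scores for $n$ in these rounds are $0,2,3$, while her other scores are at least 3. The final scores are $u=(2,2,3,\dots,3,6)$ and $v=3\cdot\mathbf 1$. So the run is closed, with depth 3 and height 2. ∎

## Appendix B. Proofs for the Regret Upper Bound

### B.1 Proof of Lemma 5.1

There are finitely many pairs $(R,C)$. Fix one representation $c+r_is_j$ for each pair that has one, so that all constants below depend only on $A$. Write $I=[a,b)$. We may assume $b-a\ge3$. Set
$$
X^t=\sum_{a\le q<t}s_{j_q},\qquad Y^t=\sum_{a\le q<t}r_{i_q}.
$$
For $i\in R$, $j\in C$ and $a\le t\le b$,
$$
u_i^t=u_i^a+c(t-a)+r_iX^t,\qquad v_j^t=v_j^a+c(t-a)+s_jY^t. \tag{6}
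$$

Suppose $t-1,t,t+1\in I$ and $W^{t+1}>W^t$. We claim that neither $s_{j_q}$ nor $r_{i_q}$ is constant over these three rounds $q$.

Assume that $s_{j_q}$ is constant. Then the three columns played agree on $R$. Player 1's predicted vector in round $t$ agrees with $u^{t+1}$ on $R$, so the first term of (1) is nonpositive. The second term equals the difference between Player 2's predicted scores for $j_t$ and $j_{t+1}$ in round $t$, so it is also nonpositive. This is a contradiction. The argument for $r_{i_q}$ is symmetric.

Hence two rows $i,i'$ with $r_i\ne r_{i'}$ are played within one round of $t$. By (5) and (6),
$$
\big|u_i^a-u_{i'}^a+(r_i-r_{i'})X^t\big|\le4 .
$$
So $X^t$ is within $K$ of one of at most $m^2$ numbers that do not depend on $t$. Likewise, $Y^t$ is within $K$ of one of at most $n^2$ such numbers. Since
$$
W^t=u^a_{i_t}-v^a_{j_t}+r_{i_t}X^t-s_{j_t}Y^t,
$$
there is a set $Z$ of at most $m^3n^3$ numbers such that every increase of $W$ with $a<t<b-1$ starts within distance $K$ of $Z$.

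A single step changes $W$ by at most 6. If $W^{b-1}>W^{a+1}$, every level between these two values is crossed by an increasing step, and so lies within $K+6$ of $Z$. Therefore
$$
W^{b-1}-W^{a+1}\le2(K+6)m^3n^3.
$$
The gain of $I$ exceeds this difference by at most 8. ∎

### B.2 Proof of Lemma 5.2

We construct the first partition; the second follows by exchanging the players. Put $R=R(I)$.

Let $C$ be a nonempty column set that $R$ does not equalize. The convex hull of the rows in $R$, restricted to $C$, is disjoint from the line spanned by $\mathbf 1$. By strict separation, there is a vector $w$ supported in $C$ with
$$
\sum_jw_j=0,\qquad\|w\|_1=1,\qquad(Aw)_i\ge\gamma>0\quad\text{for all }i\in R.
$$
There are finitely many pairs $(R,C)$, so $\gamma$ can be chosen to depend only on $A$.

The function $f_C(t)=\langle w,v^t\rangle$ increases by at least $\gamma$ in every round of $I$. Let $t_C$ minimize $|f_C|$ on $I$. Then
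$$
|f_C(t)|\ge\tfrac\gamma2\,|t-t_C|\qquad\text{for all }t\in I.
$$

Call a subinterval $J$ *bad* if $R$ does not equalize $C(J)$. If $J$ is bad and $C=C(J)$, then (5) gives $|f_C(t)|\le2|J|$ for every $t\in J$. Thus $J$ lies within distance $4|J|/\gamma$ of one of the at most $2^n$ points $t_C$.

Renumber the rounds of $I$ as $0,\dots,\ell-1$. A *cell of level $h$* is a nonempty set of the form $I\cap[q2^h,(q+1)2^h)$. Begin with $I$, viewed as a cell of level $\lceil\log_2\ell\rceil$, and repeatedly replace each bad cell by its cells of the next lower level. A single round is never bad, so this process terminates.

At each level there are at most $2^n(8/\gamma+2)$ bad cells. Hence the final partition has at most $K$ cells of each level $h$, each of length at most $2^h$. Summing over the levels gives both bounds. ∎

### B.3 Proof of Lemma 5.3

Let $x$, supported in $R$, equalize $C(J)$. Let $y$, supported in $C(B)\subseteq C(J)$, equalize $R$. Both equalized values are $x^\top Ay$. It follows that
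$$
Q^t=\langle x,u^t\rangle-\langle y,v^t\rangle
$$
does not change in any round of $J$. At the start $a$ of $J$, we have $Q^a\le\Psi^a$.

Let $b$ be the end of $B$. By (5), every row in $R(B)$ has score within $4|B|$ of $\max u^b$. Similarly, every column in $C(B)$ has score within $4|B|$ of $\min v^b$.

Each row in $R$ is an affine combination of rows in $R(B)$, with coefficients bounded in terms of $A$. Since $u^b$ lies in the column space of $A$, its coordinates satisfy the same affine relations. Thus every row in $R$ has score within $K|B|$ of $\max u^b$. We conclude that
$$
\Psi^b\le Q^b+K|B|=Q^a+K|B|\le\Psi^a+K|B|. \qquad ∎
$$

### B.4 Proof of Theorem 3.2(b)

Let $A=\operatorname{diag}(a_1,\dots,a_n)$ with $0<a_i\le1$. All scores are nondecreasing. We prove by induction on $k\in\{2,\dots,n\}$ that an interval $I$ of length $\ell$ that uses at most $k$ rows has gain at most $K\ell^{1-1/(k-1)}$. Taking $k=n$ proves the theorem. Fix $R\supseteq R(I)$ with $|R|=k$.

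**After a column outside $R$ is played.** Suppose this first happens in round $t_0\in I$. That column's score is a constant $\theta$ throughout $I$. By (5), all coordinates of $v^{t_0}$ are at least $\theta-2$, and a column $i\in R$ can be played only while $v_i\le\theta+2$.

Each play of row $i$ adds $a_i$ to $v_i$. So, from $t_0$ through the last play of column $i$ in $I$, row $i$ is played at most $4/a_i+1$ times. After that last play, $u_i$ is constant. Consequently $u^t_{i_t}$ takes at most $K$ distinct values over $t\ge t_0$ in $I$.

The maximum of $u^t$ stays within 2 of these values and moves by at most 1 per round. It therefore increases by at most $K$, so this part of $I$ has gain at most $K$.

**While only columns in $R$ are played.** We may now assume $C(I)\subseteq R$. If $k=2$ and $R=\{i,j\}$, subtracting $a_ia_j/(a_i+a_j)$ from the $R\times R$ submatrix makes it singular. Lemma 5.1 then applies.

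Let $k\ge3$. The distribution on $R$ proportional to $1/a_i$ is an equalizing strategy for both players. Cut $I$ into blocks of length $\tau=\lceil\ell^{1-1/(k-1)}\rceil$, with the last possibly shorter. By Lemma 5.3, the gain through the last block with $R(B)=C(B)=R$ is at most $K\tau$.

Every remaining block omits a row or a column of $R$. If it omits a row, its gain is at most $K\tau^{1-1/(k-2)}$ by induction. If it omits column $j$, then $u_j$ is constant on the block. By (5), the gain through the last play of row $j$ is then at most 4, and the rest of the block omits row $j$. So the same bound holds.

The total gain is at most
$$
K\tau+K(\ell/\tau+1)\,\tau^{1-1/(k-2)}\le K\ell^{1-1/(k-1)}. \qquad ∎
$$

## Appendix C. Proof of the Logarithmic Lower Bound

In the game of Proposition 3.3, Player 2 has a segment of optimal strategies, and her empirical strategy repeatedly reaches its ends. Moon (2026) studies related failures of pointwise convergence for standard FP.

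**Proof of Proposition 3.3.** Let $N$ be the number of rounds in $[1,T]$ in which row 1 or row 2 is played. Each such round decreases $v_1+v_2$ by 1, and no round increases it. Since $u_3=0$ throughout, $\mathrm{Reg}(T)\ge N/2$.

The assumption on $x_1^0$ gives $v_1^1-v_2^1\notin3\mathbb Z$. Every later round changes this difference by a multiple of 3, so it is never zero.

Suppose row 3 is played in all rounds $t,\dots,t'$, where $t\ge1$ and $t'\ge t+2$. In rounds $t+1,\dots,t'$, Player 2's predicted vector equals $v^t$, so she plays one fixed column. One of the first two rows earns 1 against that column. Its predicted score in round $t'$ is at least $-2(t+1)+(t'-t)$. This cannot be positive, because row 3 is chosen. Hence $t'\le3t+2$.

So every interval $[t,6t]$ with $t\ge1$ contains a play of row 1 or row 2. Taking $t=1,7,7^2,\dots$ gives $N\ge\lfloor\log_7T\rfloor$. ∎

## Appendix D. Proofs for the Lexicographical Lower Bound

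In this construction, two strategies alternate rapidly while the other six wait. Each waiting strategy in turn replaces one member of the active pair. The rapid switching is what allows the energy to grow in (1).

### D.1 Phases Under Lexicographical Tiebreaking

Consider lexicographical OFP on an identity matrix with integer scores. Call strategy $i$ *ready* if the next round is $(i,i)$ and $i$ is the lexicographical maximizer of $u+e_i$.

**Lemma D.1.** *Suppose $i$ is ready, and let $j$ be the lexicographical minimizer of $v$ among the strategies other than $i$. Then play continues with $(i,i)^S(i,j)^L$, after which $j$ is ready. Here*
$$
S=\max\{1,\ v_j-v_i-[j<i]\},\qquad L=\max\{1,\ u_i-u_j-[j<i]\},
$$
*where each formula uses the scores at the start of its own phase.*

*Proof.* After the first round $(i,i)$, strategy $i$ is the lexicographical maximizer of $u$. Player 1 keeps choosing it as long as the previous column is $i$. After $p\ge1$ rounds $(i,i)$, Player 2 stays at $i$ exactly when $v_i+p+1\le v_j-[j<i]$. Otherwise she moves to $j$. This gives $S$.

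During the rounds $(i,j)$, only $v_i$ and $u_j$ increase, so Player 2 stays at $j$. After $p\ge1$ such rounds, Player 1 stays at $i$ exactly when $u_j+p+1\le u_i-[j<i]$. Otherwise $j$ is the lexicographical maximizer of his predicted vector, so $j$ is ready. This gives $L$. ∎

### D.2 Proof of Theorem 3.5(a)

**Auxiliary sequences.** Define three sequences of period 8:

| $k \bmod 8$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\varepsilon_k$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 |
| $\sigma_k$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 0 |
| $\delta_k$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 0 |

They satisfy $\delta_k\le\sigma_k$ and
$$
\delta_{k+1}=1-\varepsilon_k-\delta_k,\qquad \sigma_{k+1}=2-\varepsilon_k-\sigma_k,\qquad \sigma_k+\varepsilon_k=1+[k\equiv6 \bmod 8]. \tag{7}
$$
Let $N_k=k/6$ if $k\ge0$ and $6\mid k$, and let $N_k=0$ otherwise. Define $U_k$ and $V_k$ for all integers $k$ by $U_0=8$, $V_0=1$ and
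$$
U_k-U_{k-1}=2N_k+1+\delta_{k-1},\qquad V_k-V_{k-1}=2N_k+\sigma_k+\varepsilon_k. \tag{8}
$$
In particular, $V_k$ is strictly increasing.

For $k\ge0$, put $L_k=2\lfloor k/6\rfloor+8$. The table and (7) give
$$
\sum_{s=k-5}^kN_s=\lfloor k/6\rfloor,\qquad\sum_{s=k-6}^{k-1}\delta_s=2+\varepsilon_k,\qquad\sum_{s=k+1}^{k+6}(\sigma_s+\varepsilon_s)=7-\varepsilon_k .
$$
Summing (8) therefore yields
$$
U_k-U_{k-6}=L_k+\varepsilon_k,\qquad V_{k+6}-V_k=L_k+1-\varepsilon_k. \tag{9}
$$

**The invariant.** We divide the play into stages $k=0,1,\dots$. In stage $k$, let $a,b,c$ be the residues of $k,k+1,k+2$ modulo 8. Note that
$$
\sigma_k=[a<b],\qquad\sigma_{k+1}=[b<c],\qquad\varepsilon_k=[c<a].
$$
We claim that at the start of stage $k$, strategy $b$ is ready and
$$
u_a=U_k-2N_k-2,\quad u_b=u_a+\delta_k,\qquad v_a=V_k-2N_k-\varepsilon_k,\quad v_b=v_a-\sigma_k. \tag{10}
$$
We also claim that the six waiting strategies satisfy
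$$
u_{(s+2)\bmod8}=U_{s-6},\qquad v_{(s+2)\bmod8}=V_s\qquad\text{for }k\le s\le k+5. \tag{11}
$$
For $k=0$, these are the scores in the theorem, since
$$
(U_{-6},\dots,U_{-1})=(0,1,3,4,6,7),\qquad (V_0,\dots,V_5)=(1,2,3,4,5,6).
$$
Strategy 1 is ready before round 0.

**One stage.** Assuming the invariant, we show that stage $k$ can be taken to be
$$
\big((b,b)(b,a)(a,a)(a,b)\big)^{N_k}\ (b,b)(b,a)(a,a)\,(a,c)^{L_k}. \tag{12}
$$
Each four-round loop adds 2 to each of $u_a,u_b,v_a,v_b$. Suppose $p\le N_k$ loops are complete and $b$ is ready. The current value of $v_a$ is
$$
w=V_k-\varepsilon_k-2(N_k-p).
$$
Among the waiting strategies, $c$ has the unique smallest $v$-score, namely $V_k$.

Since $w\le V_k-[c<a]$, the lexicographical minimizer outside $b$ is $a$. By Lemma D.1, the phases $(b,b)$ and $(b,a)$ have lengths $\max\{1,\sigma_k-\sigma_k\}=1$ and $\max\{1,\delta_k+1-\sigma_k\}=1$. Now $a$ is ready and $v_b=w+2-\sigma_k$. There are two cases.

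- **Case $p<N_k$.** Here $v_b\le V_k-\varepsilon_k-\sigma_k<V_k$, so the next strategy is $b$. The phases $(a,a)$ and $(a,b)$ have lengths $\max\{1,2-\sigma_k-(1-\sigma_k)\}=1$ and $\max\{1,\sigma_k-\delta_k\}=1$. This completes another loop.

- **Case $p=N_k$.** By (7), $v_b=V_k+[b<c]$, so the next strategy is $c$. The phase $(a,a)$ has length $\max\{1,\varepsilon_k-\varepsilon_k\}=1$ and leaves $u_a=U_k$. By (9), the phase $(a,c)$ has length $U_k-U_{k-6}-\varepsilon_k=L_k$.

This proves (12). At the end of the stage, $c$ is ready and
$$
\begin{aligned}
u_a&=U_k,& v_a&=V_k-\varepsilon_k+1+L_k=V_{k+6},\\
u_b&=U_k+\delta_k-1,& v_b&=V_k+\sigma_{k+1},\\
u_c&=U_k-\varepsilon_k,& v_c&=V_k .
\end{aligned}
$$
The first line is the new instance $s=k+6$ of (11). By (7) and (8), the other two lines are (10) for stage $k+1$. The invariant follows by induction.

**Energy growth.** Throughout stage $k$, equations (10) and (12) give $W^t=U_k-V_k+O(1)$. By (8), over any eight consecutive stages $U_k-V_k$ increases by $8+3-7-2=2$. Thus $\Psi^t=k/4+O(1)$ throughout stage $k$.

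Stage $k$ has $4N_k+3+L_k=\Theta(k+1)$ rounds, so round $T$ lies in a stage with $k=\Theta(\sqrt T)$. With nonzero initial scores, energy and regret differ by $O(1)$. Hence $\mathrm{Reg}(T)=\Theta(\sqrt T)$. ∎

### D.3 Proof of Theorem 3.5(b)

In part (a), the scores after round 0 are
$$
\bar u=(6,7,0,1,3,4,6,7),\qquad\bar v=(1,1,1,2,3,4,5,6),
$$
and round 1 is $(1,0)$. Add a row and a column $\omega$ to $I_8$, with entries
$$
A_{i\omega}=\bar u_i+2-\tfrac i8,\qquad A_{\omega j}=\bar v_j-8+\tfrac j8,\qquad A_{\omega\omega}=0\qquad(0\le i,j\le7).
$$
Since $A_{i\omega}>1$ and $A_{\omega j}<0$, both new strategies are strictly dominated. They are never best responses, and after round 0 they never attain the maximum or minimum that defines the energy.

Let both players choose $\omega$ in round 0. In round 1, the predicted vectors are twice column $\omega$ and twice row $\omega$, and the unique best responses are $(1,0)$.

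From round 2 onward, the predicted scores of strategies $0,\dots,7$ are, by induction, the integer scores of part (a), up to common shifts and the offsets $-i/8$ and $j/8$. These offsets preserve every strict comparison between integers and resolve every equality in favor of the smaller index. So all best responses are unique, and the play coincides with that of part (a) from round 1 onward. The energies differ by $O(1)$, which gives $\mathrm{Reg}(T)=\Theta(\sqrt T)$. ∎
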